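# Exact Calibration Limits for Conformal Counterfactual Inference under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for a counterfactual outcome can be calibrated on a randomized trial of size $m$, or on $n$ observational records that may be confounded. Chen, Guo, Ton and Liu combine the two sources and obtain a coverage guarantee with an error of order $m^{-1/2}$. We determine how much any method can gain from such a combination. We assume a common population, a known propensity score and a fixed regular distribution with a continuous outcome, and we let $m\to\infty$.

First, we find the smallest expected width, up to $o(1/m)$, among methods that are valid under a confounding bound $\Gamma$. Even when the data are in fact unconfounded, the bound helps only if $\Gamma-1=O(1/m)$, far below the scale $m^{-1/2}$ that governs estimation. Second, for unconfounded data and $n\gg m$, we find the exact trade-off between width and worst-case coverage loss. Third, for additive noise and $n=m^\kappa$ with $\kappa>1$, we show that calibrating with the precision of $n$ samples costs a coverage loss of order $\sqrt{\log m/m}$. Its sharp constant changes form at $n=m^2$.

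The lower bounds apply even to methods tuned to the true distribution, and such methods attain them. In the Gaussian linear model with constant propensity and $n\gg m$, the first bound is attained without knowing the parameters.

## 1 Introduction

Individual treatment decisions call for a range of plausible outcomes under each treatment. Conformal prediction [1] supplies such ranges with finite-sample coverage. Lei and Candès [2] extended it to counterfactuals under strong ignorability. When hidden confounders may be present, one can assume a bound on their strength [3, 4] or collect interventional data.

Chen et al. [5] take the second route. Their method wTCP-DR calibrates on the observational sample, reweighted by a density ratio learned with the help of a small trial. They prove coverage at least $1-\alpha-\Delta_r$, where the ratio error $\Delta_r$ is typically of order $m^{-1/2}$. A method that uses only the trial has no such error, and they argue that narrower intervals make up for it.

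Their argument for narrower intervals rests on a better fitted regression function. That benefit is also available to a method that fits on the observational data and calibrates on the trial. Two questions therefore remain. Can confounded data improve the calibration itself? If so, must coverage be given up?

We answer both with matching upper and lower bounds on the *excess width*, the expected width minus that of the oracle set. Throughout, the distribution is fixed and regular, the propensity score is known, and competing methods may be tuned to the true distribution.

(i) **Exact coverage.** Theorem 1 gives the optimal excess width at an unconfounded distribution, uniformly in $n$ and in the confounding bound $\Gamma$. Once $\Gamma-1$ exceeds an explicit multiple of $1/m$, observational outcomes do not improve calibration at order $1/m$. The same holds at a confounded distribution strictly inside the bound.

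(ii) **Approximate coverage.** Theorem 2 gives the optimal excess width at an unconfounded distribution when $n\gg m$ and coverage may drop under confounding. Saving any fixed fraction of the excess width forces a loss of order $m^{-1/2}$.

(iii) **Full use of the observational sample.** Theorem 3 shows that when $n$ is polynomially larger than $m$, excess width $O(1/n)$ forces a loss of order $\sqrt{\log m/m}$. The constant is sharp for additive noise.

Section 2 sets up the problem. Section 3 treats exact coverage and the Gaussian model, and Section 4 treats approximate coverage. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setting

We fix the treatment arm $1$ and write $Y=Y(1)$ and $\tau=1-\alpha\in(0,1)$. A population $Q$ is a law of $(X,T,Y)$. All populations share a known propensity score $e(x)\in[\eta,1-\eta]$, where $\eta>0$. The law of $X$ is unrestricted.

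Let $q^O(y\mid x)$ and $q^U(y\mid x)$ be the Lebesgue densities of $Y$ among treated and untreated units. The interventional density is

$$q^I=e\,q^O+(1-e)\,q^U .$$

We observe $n$ observational records $(X,T,TY)$ and $m$ interventional pairs $(X,Y)$. The test point is one more interventional pair. All draws are independent, and we put $N=m+1$. Unlike in [5], $n$ also counts untreated units.

The marginal sensitivity model [6, 3] is

$$\mathcal M_\Gamma=\{Q:\ \Gamma^{-1}q^O\le q^U\le\Gamma q^O\}.$$

Thus $\mathcal M_1$ consists of the unconfounded populations. By convention, $\mathcal M_\infty$ contains all populations.

A *method* is any measurable, possibly randomized, map from the data and a test covariate to a set $\widehat C\subseteq\mathbb R$. Its marginal coverage under $Q$ is $\operatorname{cov}(Q)$, and its worst-case coverage loss is

$$\operatorname{loss}_\Gamma=\sup_{Q\in\mathcal M_\Gamma}\{\tau-\operatorname{cov}(Q)\}.$$

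The method is *$\Gamma$-valid* if $\operatorname{loss}_\Gamma\le0$.

### 2.2 Background: the oracle set

Width means Lebesgue measure. We evaluate it at a fixed population $P$ with $p^I>0$, and unmarked expectations are under $P$.

Let $s(x,y)=1/p^I(y\mid x)$, and let $F$ be the distribution function of $S=s(X,Y)$. The narrowest set with marginal coverage $u$ is $\{s\le F^{-1}(u)\}$, by the Neyman–Pearson argument of [7]. Its expected width is $L(u)=\int_0^uF^{-1}$. We call $P$ *regular* if the following hold.

- **A1.** $F$ is continuous, and it has derivative $1/b\in(0,\infty)$ at $a=F^{-1}(\tau)$.
- **A2.** $L(u)\le C(1-u)^{-C}$ for some constant $C$.

Under A1, $a$ and $b$ are the slope and curvature of $L$ at $\tau$. A2 holds whenever $Y$ has a finite moment of some positive order. Define

$$I=\mathbf 1\{S\le a\},\quad c(x)=\mathbb E[I\mid X=x],\quad \zeta=I-c(X),$$

$$v=c(1-c),\quad V=\mathbb E\,v(X),\quad k=b/a .$$

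The function $c$ is the conditional coverage of the oracle set. We say that $P$ has *additive noise* if $Y-\mu(X)$ is independent of $X$ for some $\mu$. In that case $c\equiv\tau$ and $V=\alpha(1-\alpha)$.

Let $\phi$ indicate that the test outcome lies in $\widehat C$. The expected width is $\mathbb E[\phi S]$, so the excess width is

$$\mathcal E:=\mathbb E|\widehat C|-L(\tau)=a\{\operatorname{cov}(P)-\tau\}+\mathbb E\big[|S-a|\,|\phi-I|\big].\tag{1}$$

Let $\mathcal E^*(m,n,\Gamma)$ be the infimum of $\mathcal E$ over all $\Gamma$-valid methods. These methods may depend on $P$. A lower bound on $\mathcal E^*$ therefore applies however well the outcome model is learned.

## 3 Optimal Width with Exact Coverage: VL-CP

Our upper bound uses *variable-level conformal prediction* (VL-CP). It ranks the candidate among the trial scores without weights, and lets the observational data change the level.

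> **Algorithm 1: VL-CP.** The inputs are a score $s$ and a level function $\ell$. Put $\bar\tau=1-\alpha/2$. Draw $\xi\sim\mathrm{Unif}[0,1]$ and a uniformly random ordering of $N$ items. For each candidate $y$:
> 1. Add $(X_{\rm test},y)$ to the trial, and list the $N$ points in the drawn order.
> 2. Compute $\ell$ from this list and the observational records.
> 3. Compute the rank $\mathrm{rk}\in\{1,\dots,N\}$ of the candidate's score, breaking ties at random.
> 4. Include $y$ if $\mathrm{rk}-\xi\le N\min(\ell,\bar\tau)$.

A constant $\ell$ gives ordinary smoothed split conformal prediction. In general, coverage is at least $\mathbb E_Q\min(\ell,\bar\tau)$ (Lemma 2). The level may therefore fluctuate, and we choose its fluctuations to cancel those of the trial.

Put $\gamma=\Gamma-1$ and

$$\chi(x)=\left(1-\frac{m\gamma\,(1-e(x))}{k\max\{c(x),1-c(x)\}}\right)_+,\qquad w(x)=\frac{ne(x)}{m+ne(x)}\,\chi(x).$$

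Let $J=1-I$ where $c\ge1/2$, and $J=I$ elsewhere. Write $\mathbb P_N$ for the average over the $N$ listed points and $\mathbb P_{\rm all}$ for the average over all $N+n$ covariates. With the convention $0\cdot\infty=0$, the level is

$$\ell=\tau+m^{-2}+\mathbb P_N(c+w\zeta)-\mathbb P_{\rm all}\,c-\sum_{j=1}^n\frac{T_j\,\chi(X_j)}{m+ne(X_j)}\big\{\zeta_j-\gamma(1-e(X_j))J_j\big\},\tag{2}$$

where $j$ runs over the observational records.

**Theorem 1.** *Let $P\in\mathcal M_1$ be regular. As $m\to\infty$, uniformly in $n\ge0$ and $\Gamma\in[1,\infty]$,*

$$\mathcal E^*(m,n,\Gamma)=\frac b2\left\{\frac{\operatorname{Var}c(X)}{m+n}+\frac1m\,\mathbb E\left[v(X)\left(1-\frac{ne(X)}{m+ne(X)}\,\chi(X)^2\right)\right]\right\}+o(1/m).\tag{3}$$

*If instead $P\in\mathcal M_{\Gamma_0}$ is regular and $\Gamma\in(\Gamma_0,\infty]$ is fixed, then (3) holds with $\chi=0$.*

*In both cases, Algorithm 1 with level (2) attains (3). It is $\Gamma$-valid for all $m\ge m_0(\alpha,\eta,k)$, even if $s$, $I$, $c$ and $k$ are replaced by any fixed score, indicator, $[0,1]$-valued function and positive number.*

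The proof is in Appendix A. The theorem has three implications.

1. **The critical confounding bound is of order $1/m$.** If $\Gamma-1\ge k/(\eta m)$, then $\chi\equiv0$, and (3) is the same as for $\Gamma=\infty$. For example, $\Gamma=1+m^{-3/4}$ excludes all confounding that the trial could detect, yet it brings no gain. The reason is visible in (1). Protection against a bias $\gamma$ costs width of order $\gamma$, while mean-zero noise of size $m^{-1/2}$ costs only order $1/m$.

2. **Above that bound, only the observational covariates help calibration.** For $n=0$, the right side of (3) is $b\alpha(1-\alpha)/(2m)$. As $n/m\to\infty$, it falls to $bV/(2m)$. For additive noise these two values are equal.

3. **Below that bound, borrowing is selective.** The optimal weight $w(x)$ is a soft threshold. For a given $c(x)$, it vanishes first where treatment is rarely chosen.

### 3.1 Case Study: Additive Gaussian Noise Model

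Following [5], let $Y=\vartheta^\top\varphi(X)+\sigma\epsilon$, where $\varphi(X)\sim\mathcal N(0,\Sigma)$ and $\epsilon\sim\mathcal N(0,1)$ are independent. The dimension is fixed and $\Sigma\succ0$.

In a common population we have $p^I\ge e\,p^O$. Two Gaussian densities of equal variance satisfy this inequality only if their means agree. We therefore take the Gaussian population $P$ to be unconfounded, while still requiring validity on all of $\mathcal M_\Gamma$.

Let $z_\alpha$ be the standard normal $(1-\alpha/2)$-quantile, and let $f_\alpha$ be the standard normal density at $z_\alpha$.

**Corollary 1.** *In this model, let $e$ be constant and $\alpha\le1/2$. Put $\gamma_*=z_\alpha(1-\alpha)/\{2f_\alpha(1-e)\}$. Then*

$$\mathcal E^*(m,n,\Gamma)=\frac{\sigma z_\alpha\,\alpha(1-\alpha)}{4f_\alpha^2\,m}\left[1-\frac{ne}{m+ne}\Big(1-\frac{m(\Gamma-1)}{\gamma_*}\Big)_+^2\right]+o(1/m).$$

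*If $n/m\to\infty$, this value is attained by a $\Gamma$-valid method that does not know $\vartheta$, $\sigma$ or $\Sigma$.*

For $\alpha=0.1$ and $e=1/2$, we have $\gamma_*\approx14.4$. At $m=250$, the asymptotic formula assigns no value to a confounding bound larger than about $1.06$. Beyond that threshold, and for $n\gg m$, it is optimal to fit on the observational data and calibrate on the trial.

## 4 Trading Coverage for Width

The guarantee of wTCP-DR allows some loss of coverage. We now allow a loss under confounding, but keep validity on $\mathcal M_1$. Without a requirement of this kind, one could shorten any set by lowering its nominal level.

**Theorem 2.** *Let $P\in\mathcal M_1$ be regular with $V>0$. Fix $\Gamma\in(1,\infty]$ and $t>0$, and let $m\to\infty$ with $n/m\to\infty$. Among $1$-valid methods with $\operatorname{loss}_\Gamma\le t\sqrt{V/m}$,*

$$\inf\mathcal E=\frac{bV}{2m}\,\{\rho(t)+o(1)\},\qquad \rho(t)=\sup_{\theta>t}\frac{(\theta-t)^2}{\exp(\theta^2)-1}.$$

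*The lower bound holds for every $n$, and it needs only $\operatorname{cov}(P)\ge\tau$ in place of $1$-validity.*

The proof is in Appendix B. The optimal method is VL-CP with a level that grows exponentially in the discrepancy between the two samples. Both ends of the curve are informative.

1. As $t\downarrow0$, $\rho(t)\to1$. A loss of order $m^{-1/2}$, as in [5], is therefore necessary to improve on $bV/(2m)$ by any fixed factor.
2. For every $t$, $\rho(t)>0$. A loss of that order can never reduce the excess width to $o(1/m)$.

With the true density ratio, one could calibrate on the observational sample and hope for excess width $O(1/n)$. The next theorem gives the price of reaching that precision without the ratio. Define

$$\beta(\kappa)=\begin{cases}\sqrt{\kappa-1},&1<\kappa\le2,\\ \sqrt{2\kappa}-1,&\kappa\ge2.\end{cases}$$

**Theorem 3.** *Let $P\in\mathcal M_1$ be regular with $V>0$. Fix $\Gamma\in(1,\infty]$ and $\kappa>1$, and let $n=m^{\kappa+o(1)}$.*

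*(a) Every sequence of methods with $\operatorname{cov}(P)\ge\tau$ and $\mathcal E=O(1/n)$ satisfies*

$$\operatorname{loss}_\Gamma\ge\{\beta(\kappa)-o(1)\}\sqrt{V\log m/m}.$$

*(b) For every $\theta>\beta(\kappa)$, Algorithm 2 with suitable parameters is $1$-valid, has $\mathcal E=O(1/n)$, and satisfies*

$$\operatorname{loss}_\infty\le\{\theta+o(1)\}\sqrt{\alpha(1-\alpha)\log m/m}.$$

*The orders always match. The constants match for additive noise.*

> **Algorithm 2: Observational calibration with a trial check.** The inputs are a score $s$ and parameters $z,\lambda>0$. Put $\sigma_m=\sqrt{\alpha(1-\alpha)\log m/m}$, $n'=\lfloor\eta n/4\rfloor$ and $z'=3\sqrt\kappa$. Break score ties by attaching an independent uniform variable to every point.
> 1. Keep each treated record with probability $\eta/e(X)$, and form two folds of size $n'$. If too few records remain, return the smoothed trial-only set at level $\tau$.
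> 2. Let $t_0$ be the $\lceil n'(\tau-m^{-1/2})\rceil$-th smallest score in the first fold. Let $K$ count the trial scores above $t_0$.
> 3. Define $A=\{K/m>\alpha+z\sigma_m\}$ and $A'=\{K/m>\alpha+z'\sigma_m\}$. Let $\pi_0$ be the probability of $A$ when all scores are i.i.d. It does not depend on their law.
> 4. Form the smoothed conformal set on the second fold at level $\tau+m^{-\lambda}(\mathbf 1_A-\pi_0)$.
> 5. On $A'$, take its union with the smoothed trial-only set at level $\bar\tau$.

The proof is in Appendix C. The optimal method occasionally raises its level, and the best size of the raise grows with $n$. At $n=m^2$, the raise reaches constant order and can grow no further. This produces the two branches of $\beta$.

## 5 Related Work

Counterfactual conformal prediction [2] builds on weighted conformal prediction [8]. Jin et al. [3] and Yin et al. [4] assume a sensitivity model without a trial, while Chen et al. [5] use a trial without a sensitivity model. Theorem 1 gives the optimal way to use both. Bashari et al. [9] borrow calibration data of unknown quality with a guaranteed worst-case coverage. Theorems 2 and 3 identify the best possible trade-off of that kind in our setting.

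Conformal prediction with an inverse-density score has exact optimality properties. See Hoff [10], and Li [11] with the references there. Li's theorem requires validity under all weighted-exchangeable laws with a known density ratio. Our lower bounds require validity at only one or two i.i.d. populations, and they allow an unlimited second sample.

Wang et al. [12] use unlabeled covariates to reduce the variance of conformal coverage. Their optimal variance is the one in (3) when $\chi=0$. Their marginal coverage bound for known moments has an error of order $m^{-1/2}$. VL-CP attains this variance with no coverage loss, and Theorem 1 shows that no other prediction set is narrower at order $1/m$. The correction in (2) follows the control-variate idea of augmented inverse weighting [13] and prediction-powered inference [14].

For average treatment effects, Chen, Zhang and Ye [15] show that the critical bound on the bias is of order $m^{-1/2}$. Theorem 1 shows that prediction has a different threshold.

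The function $\rho$ is a one-sided form of the Hammersley–Chapman–Robbins bound [16, 17]. Building a locally best estimator from likelihood ratios goes back to Barankin [18]. The proof of Theorem 3(a) is a constrained risk argument in the spirit of Brown and Low [19]. A similar two-branch exponent appears in sparse signal detection [20].

## 6 Conclusion

Observational data can be valuable for learning a score. For calibration with exact coverage, their outcomes help at order $1/m$ only under a confounding bound with $\Gamma-1=O(1/m)$. Further savings in width cost coverage, by the amounts in Theorems 2 and 3.

These results are asymptotic, with $P$ and $\alpha$ fixed. The upper bounds use a known propensity score and, outside Corollary 1, the oracle score. We have not determined the constant in Theorem 3 when $c$ is not constant.

## A Proof of Theorem 1

The proofs use Lemmas 1–3 of Appendix D. Throughout, $m$ is large, and $C$ denotes a constant that does not depend on $m$, $n$ or $Q$.

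To obtain uniformity, we argue along arbitrary sequences $n=n_m$ and $\Gamma=\Gamma_m$. Write

$$D=\frac{\operatorname{Var}c}{m+n}+\frac1m\,\mathbb E\big[v\{(1-w)^2+w(\chi-w)\}\big].$$

We will use the identity $ne\chi^2/(m+ne)^2=w(\chi-w)/m$. The expectation in (3) equals $\mathbb E[v(1-w\chi)]$. In the second case of the theorem, $\chi=w=0$ for large $m$.

**Step one: a least favorable population.** Put

$$g=\frac{k\chi}{m+ne},\qquad f=g+(1-m^{-1/2})\frac{k(1-\chi)}m=\frac{k(1-w)}m+O(m^{-3/2}).$$

Define $Q$ by

$$dQ_X=\Big(1-\frac{k(c-\tau)}{m+n}\Big)dP_X,\quad q^O=p^O(1-g\zeta),\quad q^I=p^I(1-f\zeta),\quad q^U=\frac{q^I-eq^O}{1-e}.$$

These all have total mass one, because $\mathbb Ec=\tau$, $\mathbb E[\zeta\mid X]=0$, and either $p^O=p^I$ or $g=0$.

Suppose that $P\in\mathcal M_1$, and let $\gamma'=\min\{\gamma,k/(\eta m)\}$. We have $|\zeta|\le\max(c,1-c)$ and

$$\frac{k(1-\chi)}m=\min\Big\{\frac km,\ \frac{\gamma(1-e)}{\max(c,1-c)}\Big\}.$$

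It follows that

$$\Big|\frac{q^U}{q^O}-1\Big|=\frac{(f-g)|\zeta|}{(1-e)(1-g\zeta)}\le\frac{(1-m^{-1/2})\gamma'}{1-k/m}\le\frac{\gamma'}{1+\gamma'}.$$

Hence $Q\in\mathcal M_\Gamma$. In the second case, $q^O=p^O$ and $|q^U-p^U|\le Cp^I/m\le C\Gamma_0p^O/m$. Since $\Gamma>\Gamma_0$, we again have $Q\in\mathcal M_\Gamma$.

**Step two: the lower bound.** An interventional point has likelihood ratio

$$1+h=\Big(1-\frac{k(c-\tau)}{m+n}\Big)(1-f\zeta).$$

An observational record has the same ratio with $Tg$ in place of $f$. These ratios differ from $1$ by $O(1/m)$ and $O(1/(m+n))$ respectively. Let $\Lambda$ be the likelihood ratio of the data. By Lemma 3, $\|\Lambda-1\|_4=O(m^{-1/2})$ and

$$\operatorname{Var}\Lambda=\frac{k^2\operatorname{Var}c}{m+n}+\mathbb E[v(mf^2+neg^2)]+O(m^{-2})=k^2D+o(1/m).$$

Moreover,

$$-\mathbb E[hI]=\frac{k\operatorname{Var}c}{m+n}+\frac km\,\mathbb E[v(1-w)]+o(1/m).$$

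A $\Gamma$-valid method has $\operatorname{cov}(Q)\ge\tau$. Lemma 1 with $\nu=1$, together with $ak=b$, gives

$$\mathcal E\ge\frac{b\operatorname{Var}c}{m+n}+\frac bm\,\mathbb E[v(1-w)]-\frac b2D-o(1/m).$$

This is the right side of (3), since $2(1-w)-(1-w)^2-w(\chi-w)=1-w\chi$.

**Step three: validity of VL-CP.** Take any $Q\in\mathcal M_\Gamma$ and any inputs $s,I,c,k$. Let $c^O$, $c^U$ and $c^I$ be the conditional means of $I$ under $q^O$, $q^U$ and $q^I$. Then

$$\mathbb E_Q\ell=\tau+m^{-2}+\mathbb E_Q\Big[w\big\{c^I-c^O+\gamma(1-e)\,\mathbb E_Q(J\mid X,T=1)\big\}\Big].\tag{4}$$

If $\Gamma=\infty$, the last term vanishes. Otherwise $c^U\ge c^O/\Gamma$ and $1-c^U\le\Gamma(1-c^O)$, so

$$c^O-c^I=(1-e)(c^O-c^U)\le\gamma(1-e)\min(c^O,1-c^O).$$

The conditional mean of $J$ is either $c^O$ or $1-c^O$. Hence the last term of (4) is nonnegative. It is also $O(1/m)$, because $|c^I-c^O|\le\gamma$ and $\gamma\chi\le k/(\eta m)$.

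The level $\ell$ is a sum of independent terms whose squared ranges add up to $O(1/m)$. Hoeffding's inequality gives

$$\mathbb E_Q(\ell-\bar\tau)_++\mathbb E_Q(-\ell)_+\le C\exp(-m/C),$$

where $C$ depends only on $\alpha,\eta,k$. For $m\ge m_0$ this is at most $m^{-2}$. Lemma 2(a) then gives $\operatorname{cov}(Q)\ge\tau$ and $\operatorname{cov}(Q)=\mathbb E_Q\ell+O(m^{-2})$.

**Step four: width of VL-CP.** Now use the true inputs. Wherever $w>0$, we have $\gamma(1-e)\min(c,1-c)=kv(1-\chi)/m$. Thus (4) gives

$$a\{\operatorname{cov}(P)-\tau\}=\frac bm\,\mathbb E[vw(1-\chi)]+O(m^{-2}).$$

Changing the test point changes $\ell$ by $O(1/m)$. Also,

$$G:=\ell-\mathbb P_NI=-\mathbb P_{\rm all}(c-\tau)-\mathbb P_N\{(1-w)\zeta\}-\sum_{j=1}^n\frac{T_j\chi(X_j)\zeta_j}{m+ne(X_j)}+O(1/m),$$

with a deterministic bound on the remainder. The three main terms are centered and uncorrelated. Hence $\|G\|_4=O(m^{-1/2})$ and $\mathbb EG^2=D+o(1/m)$. Lemma 2(b) yields

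$$\mathcal E\le\frac bm\,\mathbb E[vw(1-\chi)]+\frac b2D+o(1/m).$$

This matches (3), since $2w(1-\chi)+(1-w)^2+w(\chi-w)=1-w\chi$. ∎

**Proof of Corollary 1.** Here $L(u)=2\sigma\Phi^{-1}((1+u)/2)$, where $\Phi$ is the standard normal distribution function. So $a=\sigma/f_\alpha$, $b=\sigma z_\alpha/(2f_\alpha^2)$ and $k=z_\alpha/(2f_\alpha)$. Substituting these values and $c\equiv\tau$ into (3) gives the formula. Neither $k$ nor $c$ depends on the unknown parameters.

Compute least squares estimates $\hat\vartheta,\hat\sigma$ from the treated units in one half of the observational sample. If there are fewer than $ne/4$ such units, set $\hat\vartheta=0$ and $\hat\sigma=1$. Run VL-CP on the remaining data with score $|y-\hat\vartheta^\top\varphi(x)|$ and indicator $\hat I=\mathbf 1\{\text{score}\le z_\alpha\hat\sigma\}$. Step three gives validity.

Condition on the estimates. The residuals are independent of $T$ and have law $\mathcal N(0,\tilde\sigma^2)$, where $\tilde\sigma^2=\sigma^2+\|\hat\vartheta-\vartheta\|_\Sigma^2$. The method uses only residuals and treatments. We are therefore in the covariate-free Gaussian problem with scale $\tilde\sigma$, except that its oracle indicator $I$ is replaced by $\hat I$.

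Let $d_m$ be the conditional mean of $|\hat I-I|$. The replacement changes $\ell$ by two terms. The first is centered, with variance $O(d_m/m)$ and $L^4$ norm $O(m^{-1/2})$. The second is bounded by $C/m$ and has mean $O(d_m/m)$. Apply Lemma 2(b) along arbitrary sequences of estimates. It shows that the conditional width is at most $2z_\alpha\tilde\sigma+C\tilde\sigma/m$, and that the bound of Step four holds, with scale $\tilde\sigma$, whenever $d_m\to0$.

Finally, $d_m\to0$ in probability and $\mathbb E\tilde\sigma^2=\sigma^2+O(1/n)$. Taking expectations and using $n/m\to\infty$ proves the claim. ∎

## B Proof of Theorem 2

**Step one: the lower bound.** For small $\Delta>0$, let $Q_\Delta$ have the same covariate law and the same $p^O$ as $P$, with

$$q^U=p^I\Big(1-\frac{\Delta\zeta}{(1-e)V}\Big),\qquad q^I=p^I(1+h),\qquad h=-\frac{\Delta\zeta}V.\tag{5}$$

Then $Q_\Delta\in\mathcal M_\Gamma$, $\mathbb E[hI]=-\Delta$ and $\mathbb Eh^2=\Delta^2/V$. The observational records have the same law under $P$ and $Q_\Delta$.

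Fix $\theta>t$ and take

$$\Delta=\theta\sqrt{V/m},\qquad \nu=\frac{k(\theta-t)\sqrt{V/m}}{\exp(\theta^2)-1}.$$

By Lemma 3, $\|\Lambda\|_4=O(1)$ and $\operatorname{Var}\Lambda\to\exp(\theta^2)-1$. Lemma 1 gives

$$\mathcal E\ge a\nu(\theta-t)\sqrt{V/m}-\frac{a^2\nu^2}{2b}\{\exp(\theta^2)-1\}-o(1/m)=\frac{bV}{2m}\,\frac{(\theta-t)^2}{\exp(\theta^2)-1}-o(1/m).$$

Now take the supremum over $\theta$.

**Step two: the level.** For $\theta>0$, put

$$\omega=\frac{\exp(-\theta^2)}\theta,\qquad t(\theta)=\theta-\frac{1-\exp(-\theta^2)}\theta .$$

The function $t(\theta)$ increases continuously and strictly from $0$ to $\infty$. Choose $\theta$ with $t(\theta)<t$. The convex function of $\mu$ below is minimized at $\mu=\theta$, so

$$\omega\{\exp(\theta\mu)-1\}-\mu\ge-t(\theta)\qquad\text{for all }\mu\in\mathbb R.\tag{6}$$

Take disjoint blocks $B_1,\dots,B_N$ of $r=\lfloor n/N\rfloor$ observational records. Let $\zeta^I_i$ be the value of $\zeta$ at the $i$-th listed point. Define

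$$d_i=\frac1{\sqrt{NV}}\Big(\frac1r\sum_{j\in B_i}\frac{T_j\zeta_j}{e(X_j)}-\zeta_i^I\Big),\quad Z=\sum_{i=1}^Nd_i,\quad \Pi=\prod_{i=1}^N(1+\theta d_i),\quad\psi=\omega(\Pi-1)-Z .$$

Run Algorithm 1 with

$$\ell=\tau+m^{-5/4}+(\mathbb P_N-\mathbb P_{\rm all})c+\sqrt{V/N}\,\min(\psi,m^{1/4}).$$

**Step three: coverage.** Under any $Q$, the $d_i$ are i.i.d. and bounded by $C/\sqrt m$. Therefore $C^{-1}\exp(\theta Z)\le\Pi\le\exp(\theta Z)$, which implies $\psi\ge-C\,\mathbf 1\{|Z|\le C\}$.

The last term of $\ell$ is thus bounded by $Cm^{-1/4}$ in absolute value. The covariate term has mean zero. By Hoeffding's inequality, clipping $\ell$ to $[0,\bar\tau]$ changes its mean by an exponentially small amount.

Let $\mu=\mathbb E_QZ$. Since $\operatorname{Var}_QZ\le C$, Chebyshev's inequality gives a constant $M$ such that $\mathbb E_Q\min(\psi,m^{1/4})\ge-t$ whenever $|\mu|>M$.

If $|\mu|\le M$, Hoeffding's lemma bounds every moment of $\psi$ uniformly. The fifth moment gives $\mathbb E_Q(\psi-m^{1/4})_+\le C/m$. By (6),

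$$\mathbb E_Q\psi=\omega\{(1+\theta\mu/N)^N-1\}-\mu\ge-t(\theta)-C/m .$$

So again $\mathbb E_Q\min(\psi,m^{1/4})\ge-t$. Lemma 2(a) gives $\operatorname{loss}_\infty\le t\sqrt{V/m}$.

If $Q\in\mathcal M_1$, then $\mu=0$ and $\mathbb E_Q\psi=0$ exactly. Hence $\operatorname{cov}(Q)=\tau+m^{-5/4}+O(m^{-3/2})\ge\tau$, and the method is $1$-valid.

**Step four: width.** Changing the test point changes $\ell$ by at most $C(1+\Pi')/m$, where $\Pi'$ is $\Pi$ without the factor of the test point. This bound is $O(1/m)$ in $L^4$.

In $G=\ell-\mathbb P_NI$, the term $-\mathbb P_N\zeta$ cancels against the trial part of $-\sqrt{V/N}\,Z$. The remaining observational average and $\mathbb P_{\rm all}(c-\tau)$ are $O(n^{-1/2})$ in $L^4$. Thus

$$G=\sqrt{V/N}\,\omega(\Pi-1)+o(m^{-1/2})\qquad\text{in }L^4 .$$

Since $r\to\infty$, we have $N\,\mathbb Ed_1^2\to1$ and $\operatorname{Var}\Pi\to\exp(\theta^2)-1$. Lemma 2(b) gives

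$$\limsup m\,\mathcal E\le\frac{bV}2\,\omega^2\{\exp(\theta^2)-1\}=\frac{bV}2\,\frac{(\theta-t(\theta))^2}{\exp(\theta^2)-1}.$$

As $t(\theta)\uparrow t$, the right side converges to a value that is at most $bV\rho(t)/2$. ∎

## C Proof of Theorem 3

**Step one: the lower bound.** Let $\delta=\mathbb E[|\phi-I|\mid\text{data}]\in[0,1]$. By A1, $P(|S-a|\le u)\le Cu$ for all $u\ge0$. Hence

$$\mathbb E\big[|S-a|\,|\phi-I|\ \big|\ \text{data}\big]\ge\sup_{u\ge0}u(\delta-Cu)=\frac{\delta^2}{4C}.$$

By (1), $\mathbb E\delta^2=O(1/n)$.

Fix $0<\theta<\beta(\kappa)$, and use (5) with $\Delta=\theta\sqrt{V\log m/m}$. Then

$$\operatorname{cov}(Q_\Delta)=\mathbb E[\Lambda(1+h)\phi]\le\tau-\Delta+2\,\mathbb E[\Lambda\delta].$$

Let $r=\max(2,\sqrt{2\kappa})$ and $r'=r/(r-1)$. Since $\delta\le1$, we have $\|\delta\|_r\le m^{-\kappa/r+o(1)}$. A Taylor expansion gives

$$\mathbb E\Lambda^{r'}=\Big(1+\frac{r'(r'-1)\Delta^2}{2V}+O(\Delta^3)\Big)^m=m^{r'(r'-1)\theta^2/2+o(1)}.$$

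By Hölder's inequality,

$$\mathbb E[\Lambda\delta]\le m^{\theta^2/(2(r-1))-\kappa/r+o(1)}.$$

On both branches, $\beta(\kappa)^2=(r-1)(2\kappa/r-1)$. The limiting exponent is therefore strictly below $-1/2$. So $\mathbb E[\Lambda\delta]=o(\Delta)$, which proves (a).

**Step two: parameters of Algorithm 2.** Given $\theta>\beta(\kappa)$, choose $z,\lambda>0$ such that

$$2\lambda+z^2/2>\kappa,\qquad \lambda+(z-\theta)_+^2/2<1/2.\tag{7}$$

For $\kappa\le2$, take $z=2\sqrt{\kappa-1}$ and $\lambda$ slightly above $1-\kappa/2$. For $\kappa>2$, take $z=\sqrt{2\kappa}$ and $\lambda$ slightly above $0$.

We use the standard moderate deviation estimate for binomial variables. If $K\sim\mathrm{Bin}(m,\alpha+u_m\sigma_m)$ and $u_m\to u\in\mathbb R$, then

$$\Pr(K/m>\alpha+z\sigma_m)=m^{-(z-u)_+^2/2+o(1)}.\tag{8}$$

Under any $Q$, the number of kept records is $\mathrm{Bin}(n,\eta)$. Given their number, they are i.i.d. from $\widetilde Q=Q_X\times q^O$. The fallback in line 1 has exponentially small probability, coverage $\tau$ and bounded expected width. We may therefore condition on its not being used.

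Let $\Omega$ be the event that the empirical score distribution functions of both folds are uniformly within $m^{-1/2}/10$ of the one under $\widetilde Q$. By the DKW inequality (Appendix D), $\Pr(\Omega^c)\le4\exp(-n'/(50m))$. This is smaller than any fixed power of $m$.

If $Q\in\mathcal M_1$, then on $\Omega$ a trial score exceeds $t_0$ with probability $\alpha+o(\sigma_m)$. By (8),

$$\pi_0=m^{-z^2/2+o(1)},\qquad P(A')=m^{-9\kappa/2+o(1)}.$$

By (7), $m^{-2\lambda}\pi_0=o(1/n)$. Also $\lambda+z^2/2>\kappa-\lambda>1/2$, so $m^{-\lambda}\pi_0=o(m^{-1/2})$.

**Step three: validity and width without confounding.** Let $Q\in\mathcal M_1$. The level in line 4 has mean $\tau$, and it is independent of the second fold and the test point. So the set in line 4 has coverage exactly $\tau$, and Algorithm 2 is $1$-valid.

By (1) and Lemma 2(c), the excess width of that set at $P$ is at most $C(1/n+m^{-2\lambda}\pi_0)=O(1/n)$. By Cauchy–Schwarz and Lemma 2(c), line 5 adds at most $C\,P(A')^{1/2}=o(1/n)$.

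**Step four: coverage under confounding.** Take any $Q$, and condition on observational data in $\Omega$. Write the probability that an interventional score exceeds $t_0$ as $\alpha+u\sigma_m$.

Since $m^{-\lambda}\pi_0$ and $1/n'$ are $o(m^{-1/2})$, the set in line 4 always contains $\{s\le t_0\}$. On $A$, it also contains a further region of $\widetilde Q$-probability at least $m^{-\lambda}$. Because $q^I\ge\eta q^O$, the conditional coverage is at least

$$\tau-u\sigma_m+\eta m^{-\lambda}\Pr(A\mid\text{observational data}).$$

There are three cases.

- If $u\le\theta$, this is at least $\tau-\theta\sigma_m$.
- If $\theta<u\le z'+1$, monotonicity in $u$ and (8) bound the last term below by $m^{-\lambda-(z-\theta)_+^2/2-o(1)}$. By (7), this exceeds $(z'+1)\sigma_m$. So coverage is at least $\tau$.
- If $u>z'+1$, then $A'$ has conditional probability $1-o(1)$, uniformly in $u$. Line 5 gives coverage at least $\bar\tau-o(1)\ge\tau$.

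Hence $\operatorname{loss}_\infty\le\theta\sigma_m+\Pr(\Omega^c)$, which proves (b). ∎

## D Auxiliary Lemmas

We use two standard facts about the empirical distribution function $\widehat F$ of $m$ independent uniform variables. Write $\mathbb G(u)=\widehat F(u)-u$.

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\Pr(\sup|\mathbb G|>x)\le2\exp(-2mx^2)$.
- By Donsker's theorem, $\mathbb G(u_m)-\mathbb G(\tau)=o_P(m^{-1/2})$ whenever $u_m\to\tau$ in probability.

**Lemma 1 (two-point bound).** *Let $P$ be regular. Let $Q=Q_m$ have likelihood ratio $\Lambda$ for the data and $1+h$ for the test point, relative to $P$. Let $\nu=\nu_m\in[0,1]$. Suppose that*

$$\|\Lambda\|_2=O(1),\qquad\nu\|\Lambda-1\|_4=O(m^{-1/2}),\qquad\nu\|h\|_\infty=O(1/m).$$

*Then, uniformly over all methods,*

$$\mathcal E\ge a(1-\nu)\{\operatorname{cov}(P)-\tau\}+a\nu\{\operatorname{cov}(Q)-\tau-\mathbb E[hI]\}-\frac{a^2\nu^2}{2b}\operatorname{Var}\Lambda-o(1/m).$$

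*Proof.* Put $A=1+\nu(\Lambda-1)$ and $B=\nu\Lambda h$. Then

$$\mathbb E[\phi(A+B)]=(1-\nu)\operatorname{cov}(P)+\nu\operatorname{cov}(Q).$$

Using $0\le\phi\le1$ and then the convexity of the positive part,

$$\begin{aligned}a\,\mathbb E[\phi(A+B)]-\mathbb E[\phi S]&\le\mathbb E\big(a(A+B)-S\big)_+\\&\le\mathbb E(aA-S)_++a\,\mathbb E\big[B\,\mathbf 1\{S\le a(A+B)\}\big].\end{aligned}\tag{9}$$

The right side does not depend on the method. We have $A+B\to1$ in probability, $P(S=a)=0$ and $\|B\|_2=O(1/m)$. By Cauchy–Schwarz, the last expectation in (9) equals

$$\mathbb E[BI]+o(1/m)=\nu\,\mathbb E[hI]+o(1/m).$$

Let $H(x)=\mathbb E(x-S)_+$. Then $H'=F$ and $H(a)=a\tau-L(\tau)$. By A1,

$$H(a+x)=H(a)+\tau x+x^2\Big\{\frac1{2b}+\epsilon(x)\Big\},$$

where $\epsilon$ is bounded and $\epsilon(x)\to0$ as $x\to0$. The variable $A$ is independent of $S$, has mean $1$, and satisfies $\|A-1\|_4=O(m^{-1/2})$. Therefore

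$$\mathbb E(aA-S)_+=\mathbb EH(aA)=a\tau-L(\tau)+\frac{a^2\nu^2}{2b}\operatorname{Var}\Lambda+o(1/m).$$

Substituting both expansions into (9) proves the lemma. ∎

**Lemma 2 (coverage and width of VL-CP).** *Consider Algorithm 1.*

*(a) For any score and any $Q$, $\operatorname{cov}(Q)=\mathbb E_Q[\operatorname{clip}\ell]$, where $\operatorname{clip}$ is the projection onto $[0,\bar\tau]$.*

*For (b) and (c), let $P$ be regular and use the oracle score.*

*(b) Suppose that $\ell^-\le\ell\le\ell^+$, where $\ell^\pm$ do not depend on the test point and $\|\ell^+-\ell^-\|_4=o(m^{-1/2})$. If $G=\ell-\mathbb P_NI$ satisfies $\|G\|_4=O(m^{-1/2})$, then*

$$\mathcal E\le a\{\operatorname{cov}(P)-\tau\}+\frac b2\,\mathbb EG^2+o(1/m).$$

*(c) For constant $\ell\in[0,\bar\tau]$ and large $m$,*

$$\mathbb E\big[|S-a|\,|\phi-I|\big]\le C\{(\ell-\tau)^2+1/m\}.$$

*Moreover, the conditional expected width given the data has a bounded second moment.*

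*Proof.* (a) Given the list, its tie-breaking variables and the observational records, the position of the test point is uniform. So $\mathrm{rk}-\xi$ is uniform on $[0,N]$ and independent of $\ell$.

(b) Let $U_{(1)}\le\dots\le U_{(m)}$ be the ordered values of $F(S_i)$ in the trial, and put $U_{(0)}=0$. Define

$$j^-=\lfloor N\operatorname{clip}\ell^-\rfloor,\qquad j^+=\lfloor N\operatorname{clip}\ell^+\rfloor+1,\qquad u^\pm=U_{(j^\pm)}.$$

Almost surely, $\mathbf 1\{F(S)<u^-\}\le\phi\le\mathbf 1\{F(S)\le u^+\}$. Let

$$R(u)=\int_\tau^u(F^{-1}-a)=L(u)-L(\tau)-a(u-\tau).$$

Integrating over the test point gives

$$\mathbb E\big[|S-a|\,|\phi-I|\big]\le\mathbb E\big[R(u^+\vee\tau)+R(u^-\wedge\tau)\big].\tag{10}$$

By A1, $R(u)=(b/2+o(1))(u-\tau)^2$ as $u\to\tau$, and $0\le R(u)\le C(u-\tau)^2$ for $u\le1-\alpha/4$.

We have $u^+\le u^*:=U_{(\lfloor N\bar\tau\rfloor+1)}$. The variable $1-u^*$ has a beta law with both parameters of order $m$. Each of its fixed negative moments is therefore bounded, and A2 gives $\mathbb EL(u^*)^2\le C$. By DKW, $P(u^*>1-\alpha/4)$ is exponentially small. By Cauchy–Schwarz, so is the contribution of this event to (10).

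Next, $u^\pm=j^\pm/m-\mathbb G(u^\pm)$. The hypotheses give $\|\ell^\pm-\tau\|_4=O(m^{-1/2})$, so DKW gives $\|u^\pm-\tau\|_4=O(m^{-1/2})$. Since $\mathbb G(\tau)=\mathbb P_NI-\tau+O(1/m)$, Donsker's theorem yields

$$u^\pm-\tau=G+o_P(m^{-1/2}).$$

The integrand on the right of (10) is thus $bG^2/2+o_P(1/m)$. The fourth moment bounds give uniform integrability after multiplication by $m$. The claim now follows from (1).

(c) Here $|u^\pm-\tau|\le|\ell-\tau|+2/m+\sup|\mathbb G|$. Apply (10), the bounds on $R$, and DKW. The conditional expected width is at most $L(u^*)$. ∎

**Lemma 3 (products).** *Let $h_i$ be finitely many independent centered variables with $|h_i|\le1$ and $\sum_i\|h_i\|_\infty^2\le x^2\le C$. Then $\Lambda=\prod_i(1+h_i)$ satisfies*

$$\mathbb E\Lambda^2=\prod_i(1+\mathbb Eh_i^2),\qquad\|\Lambda-1\|_4=O(x).$$

*Proof.* The identity follows from independence. Since $\mathbb E(1+h_i)^4\le1+11\|h_i\|_\infty^2$, the partial products $\Lambda_i$ are bounded in $L^4$. They form a martingale with increments $\Lambda_{i-1}h_i$. Burkholder's inequality gives

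$$\|\Lambda-1\|_4^2\le C\sum_i\|\Lambda_{i-1}h_i\|_4^2=O(x^2).\qquad∎$$
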